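# Bonferroni Tests with an Estimated Parameter Ordering in Combining Multiple Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** One way to look for common coefficients among $K$ studies is to sort the estimates, test the $K-1$ adjacent differences, and divide the significance level by $K-1$. The data then choose the hypotheses, and the correction ignores that choice. We prove that it nevertheless controls the familywise error rate, for all parameter values and any dependence among the estimates. The pairwise $p$-values need only be marginally valid and be a common nonincreasing function of the absolute differences divided by fixed standard errors. Estimated standard errors are covered asymptotically. More generally, the error budget may be shared among all pairs according to their observed distance in rank, as if the ranks were known in advance. Such an allocation is valid for every normal model and every overall level if and only if it is nonincreasing in that distance. The proof compares two greedy bases of a rigidity matroid. For normal estimates we also bound the number of sign errors, and we show that the corresponding confidence intervals can fail badly.

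**Key words:** Data integration; Familywise error rate; Pairwise comparisons; Rigidity matroid; Selective inference.

## 1. Introduction

This article is about tests that are chosen by sorting the estimates under test. Before $K$ studies are combined, one asks which of them share a regression coefficient, and each covariate offers $K(K-1)/2$ comparisons. Wang, Wang, and Song (2016) noted that most of these become redundant once the coefficients are ordered. Their fused lasso with the adaptation of parameter ordering (FLAPO) keeps only the $K-1$ differences that are adjacent in an estimated ordering. Ke, Fan, and Wu (2015) and Tang and Song (2016) use estimated orderings for similar purposes.

Our question comes from the last step of the HIV analysis in Wang et al. (2016). Five regions were ordered by the estimated effect of needle sharing, and ordinary $p$-values for the four adjacent differences were compared with $0.05/4$. Ten pairs were available, and the data picked four of them. Is four the right divisor?

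Consistency of the ordering does not settle this, because the order among equal coefficients stays random however large the studies are. Nor is it enough that sorting picks small differences, since these may also have small standard errors. Indeed, we show that for correlated estimates a single adjacent test can reject about $(K-1)/2$ times too often.

Comparing neighboring sorted means goes back to the gap test of Tukey (1949) for equally precise means. Ryan (1960) let the level of a comparison depend on its distance in rank, but allowed a rejection only after all enclosing pairs had been rejected. One imprecise study at an extreme rank can therefore block every conclusion.

The closest recent work is on rank verification, which asks whether the largest estimates have the largest means. Gutmann and Maymin (1987) and Hung and Fithian (2019) justified an unadjusted comparison of the top two estimates in symmetric models. Goldwasser, Fithian, and Hooker (2025) treated independent normal estimates with unequal variances. Sood (2025) allowed any known normal covariance, and showed that a gap is verified when the least significant of all pairs across it is significant. These papers condition on a selection event and use the joint distribution of the estimates. For independent normal estimates, their technique also answers our question, as we record in Theorem 3(b). Under general dependence the adjacent $p$-values are not individually valid, so a different argument is needed.

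We give a deterministic one. The true null hypotheses selected by sorting are never more significant than a fixed family of true null hypotheses, whose size is at most the number of tests performed. This yields finite-sample error control without normality, independence, or a correct ordering. The argument extends to all pairs, with levels depending on rank distance, and we characterize the allocations for which it does. Its ingredients are greedy bases (Edmonds, 1971) and the rigidity matroid, used much as in Kalai's (1984) work on weakly saturated graphs. We have not found the resulting comparison, or its use in testing, in the literature.

Sections 2 and 3 describe the procedure, and Section 4 states its properties. Section 5 gives numerical values, Section 6 returns to the HIV data, and Section 7 discusses what remains open. All proofs are in Section 8.

## 2. Formulation and Method

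Fix a covariate. Let $\theta_k$ be its coefficient in study $k$, and let $Y_k$ estimate $\theta_k$, for $k=1,\ldots,K$. The estimates may be dependent, as happens when studies share controls or pooled nuisance coefficients. For a pair $e=\{i,j\}$, put
$$g_e=|Y_i-Y_j|,\qquad T_e=g_e/d_e,$$
where $d_e=d_{ij}>0$ is a nonrandom standard error. Call $e$ *null* if $\theta_i=\theta_j$.

**Condition 1.** The $p$-values are $p_e=\Psi(T_e)$, where $\Psi$ is nonincreasing and is the same for all pairs. For every null pair, $\mathrm{pr}(p_e\le u)\le u$ for all $u\ge0$.

The function $\Psi$ may be random, so $t$-tests with a common variance estimate are included. By the *normal model* we mean that $Y\sim N(\theta,\Sigma)$ with $\Sigma$ positive definite, $d_{ij}^2=\mathrm{var}(Y_i-Y_j)$, and $p_e=2\bar\Phi(T_e)$. Here $\bar\Phi$ is the standard normal upper tail, and $\varphi$ will denote the density.

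Rank the estimates, breaking ties arbitrarily. The *lag* $L_e$ is the absolute difference between the ranks of the two studies in $e$. Whatever the data, $K-r$ pairs have lag $r$, and
$$M_r=rK-r(r+1)/2$$
pairs have lag at most $r$. Given levels $\alpha_1,\ldots,\alpha_{K-1}\in[0,1)$, the *ordered test* is
$$\text{reject }\theta_i=\theta_j\quad\text{if}\quad p_e\le\alpha_{L_e}.\tag{1}$$
Its familywise error rate (FWER) is the probability of rejecting some null pair. Had the ranks been fixed beforehand, Bonferroni's inequality would bound the FWER by $\sum_r(K-r)\alpha_r$. The rule of Wang et al. (2016) takes $\alpha_1=\alpha/(K-1)$ and all other levels zero.

## 3. Implementation

For an overall level $\alpha$, proceed as follows.

*Step 1:* Before seeing the data, choose $\alpha_1\ge\cdots\ge\alpha_{K-1}\ge0$ with $\sum_r(K-r)\alpha_r=\alpha$.

*Step 2:* Sort the estimates.

*Step 3:* Compute the ordinary $p$-value of each pair whose lag has a positive level, and apply (1).

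The *band* allocation gives level $\alpha/M_r$ to each pair of lag at most $r$. It runs from the adjacent rule at $r=1$ to the all-pairs Bonferroni rule at $r=K-1$. The *harmonic* allocation tests every pair, with
$$\alpha_r=\frac{\alpha}{rK(H_K-1)},\qquad H_K=\sum_{k=1}^K\frac1k .$$
Its normal critical value at lag $r$ is asymptotic to $\{2\log(rK)\}^{1/2}$, compared with $(4\log K)^{1/2}$ for the all-pairs rule.

## 4. Finite and Large Sample Properties

We begin with the deterministic comparison.

**PROPOSITION 1.** *Let $E_0$ be any set of pairs. There are sets $B_1\subseteq\cdots\subseteq B_{K-1}\subseteq E_0$, depending only on $E_0$ and the numbers $d_e$, such that $|B_r|\le M_r$ and*
$$\#\{e\in E_0:L_e\le r,\ T_e\ge c\}\ \le\ \#\{f\in B_r:T_f\ge c\}\tag{2}$$
*for every $Y\in\mathbb R^K$, every $r$, and every $c\ge0$.*

The proof is in Section 8.1. The set $B_1$ is a minimum spanning forest of $E_0$ with edge lengths $d_e$. When $E_0$ is the set of null pairs, the sets $B_r$ are unknown, but they are not random. This is all that the next theorem needs.

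**THEOREM 1.** *Assume Condition 1.*

*(a) If $\alpha_1\ge\cdots\ge\alpha_{K-1}$, the ordered test satisfies*
$$\mathrm{FWER}\le\sum_{r=1}^{K-1}(K-r)\alpha_r .$$
*In the normal model it also satisfies $\mathrm{FWER}\le1-\prod_r(1-\alpha_r)^{K-r}$.*

*(b) If the pairs of lag at most $r$ are each tested at level $u$, the expected number of false rejections is at most $M_ru$. The procedure of Benjamini and Yekutieli (2001) for arbitrary dependence, applied at level $\alpha$ to these $M_r$ $p$-values alone, has false discovery rate at most $\alpha$.*

Theorem 1 is proved in Section 8.2. Its bounds are exactly those for hypotheses specified in advance. The following converse, proved in Section 8.3, shows that monotonicity is the right condition.

**THEOREM 2.** *Let $K\ge3$, and let $w_1,\ldots,w_{K-1}\ge0$ satisfy $\sum_r(K-r)w_r=1$. Use the levels $\alpha_r=\alpha w_r$.*

*(a) The ordered test has $\mathrm{FWER}\le\alpha$ for every $\alpha\in(0,1)$ and every normal model if and only if $w_1\ge\cdots\ge w_{K-1}$.*

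*(b) For nonincreasing weights, there is a normal model in which $\mathrm{FWER}/\alpha\to1$ as $\alpha\to0$.*

*(c) There is a normal model with $\theta=0$ in which the $p$-value $p_{\rm top}$ comparing the two largest estimates satisfies*
$$\liminf_{u\to0}\ \mathrm{pr}(p_{\rm top}\le u)/u\ \ge\ (K-1)/2 .$$

By part (c), for $K\ge4$ Theorem 1 cannot be obtained by validating the adjacent $p$-values one at a time. Sorting can move false rejections from one position to another, but their expected total stays within the nominal budget.

In regression applications the standard errors are estimated and normality is approximate. Consider a sequence of problems indexed by sample size, in which $K$ may grow. Take nonincreasing levels with $\sum_r(K-r)\alpha_r=\alpha$. Define $c_r$ by $2\bar\Phi(c_r)=\alpha_r$, and let $c_*$ be the largest finite $c_r$.

**COROLLARY 1.** *Suppose that $\mathrm{pr}(T_e\ge x)\le\{1+o(1)\}2\bar\Phi(x)$ uniformly over null pairs and $0\le x\le c_*$. Suppose also that, with probability tending to one, $\hat d_e\ge(1-\eta)d_e$ for all null pairs, where $\eta\ge0$ and $\eta(1+c_*^2)\to0$. Then the ordered test with $p$-values $2\bar\Phi(g_e/\hat d_e)$ has $\limsup\mathrm{FWER}\le\alpha$.*

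The proof is in Section 8.2. No recovery of the true ordering is required. For fixed $K$ and fixed levels, the assumptions hold if $n^{1/2}(Y-\theta)$ has a nonsingular normal limit whose covariance is consistently estimated. For fixed $\theta$ one may then also sort by any $Y^*=Y+o_p(n^{-1/2})$, because the two rankings agree with probability tending to one.

A rejection is usually reported with a direction. Let $N_r(c)$ count the ordered pairs $(j,i)$ of lag at most $r$ for which
$$Y_j-Y_i\ge c\,d_{ij}\quad\text{but}\quad\theta_j\le\theta_i .$$
This includes both false rejections and sign errors.

**THEOREM 3.** *Assume the normal model, and let $c>0$.*

*(a) For every $\theta$ and $\Sigma$, we have $E\,N_1(c)\le4Ke^{-c^2/2}$ and $E\,N_r(c)\le11\,rKe^{-c^2/2}$.*

*(b) If $\Sigma$ is diagonal, then $E\,N_r(c)\le2M_r\bar\Phi(c)$.*

See Section 8.4 for the proof. For independent normal estimates, the band rules thus protect signs without modification. For any covariance, the critical value $\{2\log(4K/\alpha)\}^{1/2}$ protects the signs of all adjacent comparisons. It exceeds the Bonferroni value for $K-1$ tests by $o(1)$ as $K\to\infty$.

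Confidence intervals behave differently. For each adjacent pair, consider the interval $Y_j-Y_i\pm c\,d_{ij}$ for $\theta_j-\theta_i$.

**PROPOSITION 2.** *Assume the normal model with diagonal $\Sigma$, and let $K\to\infty$.*

*(a) If $\Sigma=I$ and $c\le(1-\epsilon)(4\log K)^{1/2}$ for a fixed $\epsilon\in(0,1)$, the infimum over $\theta$ of the simultaneous coverage tends to zero.*

*(b) Fix $c>0$ and put $a=c/\sqrt2$. Let $\Lambda_K$ be the supremum, over $\theta$ and diagonal $\Sigma$, of the expected fraction of the $K-1$ intervals that miss. Then*
$$2\varphi(a)\int_0^a\frac{e^{-u^2/2}}{\cosh(au)}\,du\ \le\ \liminf\Lambda_K\ \le\ \limsup\Lambda_K\ \le\ 4\bar\Phi(a).$$

The proof is in Section 8.5. To first order, simultaneous intervals of this form need the same critical value as intervals for all pairs.

## 5. Numerical Illustrations

The following values come from the formulas above and involve no simulation. At $\alpha=0.05$ and $K=5$, the adjacent and all-pairs Bonferroni critical values are 2.50 and 2.81. At $K=200$ they are 3.66 and 4.71.

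For $c=1.96$, the two bounds in Proposition 2(b) are approximately 0.232 and 0.332. With many independent studies, nominal 95% intervals for adjacent differences can therefore miss more than 23% of their targets on average.

## 6. The HIV Surveillance Analysis Revisited

Wang et al. (2016, Table 3) ordered the regions as D, E, C, A, B by the effect of needle sharing. They reported adjacent $p$-values of 0.0000, 0.0001, 0.1050, and 0.9969. Assume that the regional estimates are asymptotically normal with consistent standard errors, and that the initial and bias-corrected estimates agree to first order. Corollary 1 then justifies their threshold of 0.0125. In the limiting normal model with independent regions, Theorem 3(b) also covers the directions of the two rejections. Both would survive the all-pairs threshold of 0.005, so the findings themselves are unchanged.

Two cautions apply. A rejection concerns only the two regions beside the gap, and separating whole clusters requires further comparisons, such as those of the harmonic allocation. Also, the guarantee does not extend to the confidence intervals printed beside the $p$-values.

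## 7. Concluding Remarks

For Bonferroni tests of equality under Condition 1, an ordering obtained from the tested estimates may be treated as known, provided that nearer pairs receive levels at least as large as farther ones. The guarantee is unconditional and is not asserted given the observed ordering.

We do not know whether the bound in Theorem 3(b) holds for every covariance. For large $c$, the bound in part (a) exceeds it by a factor of order $c$. We have also not proved that Holm's step-down refinement remains valid, or that one may sort by an estimator that differs from the tested one at first order.

## 8. Supplementary Materials: Proofs

The normal hazard $\varphi(x)/\bar\Phi(x)$ is increasing, and it lies between $x$ and $x+1/x$ for $x>0$. Hence, for $c>0$ and $t\ge0$, we have $\bar\Phi(c)\le\varphi(c)/c$ and
$$\bar\Phi(c+t)\le2\bar\Phi(c)\bar\Phi(t),\qquad \bar\Phi(c+t)\le e^{-tc}\bar\Phi(c),\qquad \bar\Phi(c-t)\le e^{t(c+1/c)}\bar\Phi(c).\tag{3}$$

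### 8.1 Proof of Proposition 1

Fix $r$ and put $q_k=(k,k^2,\ldots,k^r)\in\mathbb R^r$. By the Vandermonde determinant, any $r+1$ of these points are affinely independent. For $e=\{i,j\}$, let $v_e\in(\mathbb R^r)^K$ have $q_i-q_j$ in block $i$, $q_j-q_i$ in block $j$, and zeros elsewhere. These vectors are the rows of a rigidity matrix. They do not depend on $Y$.

*Step 1: a basis determined by the data.* Let $A=\{e:L_e\le r\}$. We claim that the vectors $v_e$, $e\in A$, are linearly independent, and that for every pair $f$,
$$v_f\in\mathrm{span}\{v_e:e\in A,\ g_e\le g_f\}.\tag{4}$$

Suppose that a nontrivial combination of the $v_e$, $e\in A$, vanishes. Let $k$ be the highest-ranked study that occurs in a pair with nonzero coefficient. Block $k$ is then a nontrivial vanishing combination of at most $r$ vectors $q_k-q_l$. This contradicts affine independence.

We prove (4) by induction on $L_f$. It is trivial if $L_f\le r$. Otherwise, let $J$ consist of the two studies in $f$ and $r$ studies ranked between them. The $r+2$ points $q_k$, $k\in J$, satisfy a nontrivial relation
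$$\sum_{k\in J}\gamma_k=0,\qquad\sum_{k\in J}\gamma_kq_k=0.$$
Every $\gamma_k$ is nonzero, again by affine independence. Moreover,
$$\sum_{\{k,l\}\subset J}\gamma_k\gamma_l\,v_{\{k,l\}}=0,$$
because block $k$ of this sum is $\gamma_k\sum_{l\in J}\gamma_l(q_k-q_l)=0$. Thus $v_f$ is a combination of the vectors of the other pairs in $J$. Each of those pairs has a smaller lag and a difference no larger than $g_f$, which completes the induction.

In particular, the vectors of all pairs span a space of dimension $|A|=M_r$.

*Step 2: a basis determined by the standard errors.* List $E_0$ in nondecreasing order of $d_e$, using the same list for all $r$. Let $B_r$ contain each pair whose vector is not in the span of the earlier ones. The selected vectors are independent, so $|B_r|\le M_r$. For every $e\in E_0$,
$$v_e\in\mathrm{span}\{v_f:f\in B_r,\ d_f\le d_e\}.\tag{5}$$
Deleting the last coordinate of every block maps the vectors for $r+1$ to those for $r$. A linear relation for $r+1$ therefore also holds for $r$, and so $B_r\subseteq B_{r+1}$.

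*Step 3: comparison.* Let $S$ and $R$ be the sets counted on the left and right of (2). For $e\in S$, use (5) to write $v_e=u_e+u_e'$. Here $u_e\in\mathrm{span}\{v_f:f\in R\}$, and $u_e'$ is a combination of vectors $v_f$ with $f\in B_r\setminus R$ and $d_f\le d_e$. Each such $f$ satisfies
$$g_f<c\,d_f\le c\,d_e\le g_e .$$
By (4), $u_e$ equals $v_e$ minus a combination of vectors $v_h$ with $h\in A$ and $g_h<g_e$.

It follows that the $u_e$, $e\in S$, are linearly independent. Indeed, in a nontrivial combination of them, choose $e$ with nonzero coefficient and largest $g_e$. When the combination is expanded in the basis $\{v_h:h\in A\}$, the coefficient of $v_e$ is nonzero. All the $u_e$ lie in a space spanned by $|R|$ vectors, so $|S|\le|R|$. ∎

### 8.2 Proofs of Theorem 1 and Corollary 1

Apply Proposition 1 to the set $E_0$ of null pairs. For every $u$,
$$\#\{e\in E_0:L_e\le r,\ p_e\le u\}\le\#\{f\in B_r:p_f\le u\}.\tag{6}$$
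To see this, take $c$ in (2) to be the smallest $T_e$ counted on the left, and use the monotonicity of $\Psi$.

*Part (a).* For $f\in B_{K-1}$, let $r(f)$ be the least $r$ with $f\in B_r$. If a null pair of lag $r$ is rejected, (6) gives $f\in B_r$ with $p_f\le\alpha_r\le\alpha_{r(f)}$. The levels $\alpha_{r(f)}$ are nonrandom. With $\alpha_K=0$, the union bound and summation by parts give
$$\mathrm{FWER}\le\sum_f\alpha_{r(f)}=\sum_r|B_r|(\alpha_r-\alpha_{r+1})\le\sum_rM_r(\alpha_r-\alpha_{r+1})=\sum_r(K-r)\alpha_r.\tag{7}$$

Šidák's (1967) inequality states that $\mathrm{pr}(|Z_f|\le t_f\text{ for all }f)\ge\prod_f\mathrm{pr}(|Z_f|\le t_f)$ for a centered normal vector $Z$. In the normal model it yields $1-\mathrm{FWER}\ge\prod_f(1-\alpha_{r(f)})$. Repeating the summation in (7) with $-\log(1-\alpha_r)$ in place of $\alpha_r$ gives the second bound.

*Part (b).* The first assertion follows by taking expectations in (6). For the second, put $M=M_r$ and $\delta=\alpha/(MH_M)$. If the procedure makes $D\ge1$ rejections, all rejected $p$-values are at most $D\delta$. Since (6) holds for all $u$ at once, the false discovery proportion is at most
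$$\sum_{f\in B_r}\frac{1(p_f\le D\delta)}{D}\le\sum_{f\in B_r}\frac{1(p_f\le M\delta)}{\max(1,\lceil p_f/\delta\rceil)} .$$
Each term on the right is nonincreasing in $p_f$. Its expectation is therefore at most its value for a uniform $p_f$, which is $\delta H_M$. The sum has expectation at most $\alpha$. ∎

*Corollary 1.* Work on the event that $\hat d_e\ge(1-\eta)d_e$ for all null pairs. By (2), a false rejection implies $T_f\ge(1-\eta)c_{r(f)}$ for some $f$ with $c_{r(f)}$ finite. By the tail assumption and (3), this inequality has probability at most $\{1+o(1)\}e^{\eta(1+c_*^2)}\alpha_{r(f)}$, uniformly in $f$. Now sum as in (7). ∎

### 8.3 Proof of Theorem 2

Sufficiency in (a) follows from Theorem 1. For the rest, take $\theta=0$.

*Step 1: small levels.* For distinct $i,j,k$, put
$$b_{ij}(k)=\mathrm{cov}(Y_k-Y_i,\,Y_j-Y_i)/d_{ij}^2,$$
and suppose that none of these numbers is 0 or 1. Define the *depth* of $e=\{i,j\}$ as
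$$\ell_e=1+\#\{k:0<b_{ij}(k)<1\}.$$
This is symmetric in $i$ and $j$, because $b_{ji}(k)=1-b_{ij}(k)$.

The residual $Y_k-Y_i-b_{ij}(k)(Y_j-Y_i)$ is independent of $Y_j-Y_i$. Conditionally on $T_e\ge c$, the ratio $(Y_k-Y_i)/(Y_j-Y_i)$ thus tends in probability to $b_{ij}(k)$ as $c\to\infty$. Hence $L_e=\ell_e$ with conditional probability tending to one. The event $\{p_e\le\alpha w_{\ell_e},\ L_e=\ell_e\}$ entails a false rejection, and it has probability $\alpha w_{\ell_e}+o(\alpha)$.

The standardized differences $Z,Z'$ of two distinct pairs have correlation in $(-1,1)$. Therefore
$$\mathrm{pr}(|Z|\ge c,\ |Z'|\ge c)\le\mathrm{pr}(|Z+Z'|\ge2c)+\mathrm{pr}(|Z-Z'|\ge2c)=o\{\bar\Phi(c)\}.$$
Any two of the above events thus intersect with probability $o(\alpha)$, and
$$\liminf_{\alpha\to0}\mathrm{FWER}/\alpha\ge\sum_ew_{\ell_e}.\tag{8}$$

*Step 2: construction of the covariance.* For distinct points $x_1,\ldots,x_K$ in a Euclidean space, let $\Sigma$ be their Gram matrix plus $\epsilon I$. As $\epsilon\to0$,
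$$b_{ij}(k)\to\langle x_k-x_i,\,x_j-x_i\rangle/\|x_j-x_i\|^2 .$$
If none of these limiting ratios is 0 or 1, they determine the depths for all small $\epsilon$. We build planar configurations with this property by two operations. In each, $m\ge0$ points are already present, $t$ is sufficiently large, and the unit vectors used are not orthogonal to any difference of two old points.

A *single step* adds the point $tu$. For an old pair, the ratio of the new point tends to $\pm\infty$ with $t$, so old depths are unchanged. For the pair $(x_i,tu)$, the ratio of an old point $x_k$ tends to zero and has the sign of $\langle x_k-x_i,u\rangle$. The $m$ new pairs therefore have depths $1,\ldots,m$.

A *triple step* adds $tu_1,tu_2,tu_3$, at mutual angles of $120^\circ$. Old depths are again unchanged. Each new point forms pairs of depths $1,\ldots,m$ with the old points, because the ratios of the other two new points tend to $-1/2$. For a pair of new points, the ratios of all remaining points tend to $1/2$. These three pairs therefore have depth $m+2$.

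Starting from the empty set, $K$ single steps produce $K-s$ pairs of depth $s$ for each $s$. The right side of (8) is then 1, which together with Theorem 1 proves (b).

Now let $1\le r\le K-2$, and replace steps $r$, $r+1$, $r+2$ by one triple step, so that $m=r-1$. The only change in the list of depths is that two entries move from $r$ to $r+1$. The right side of (8) becomes
$$1+2(w_{r+1}-w_r).$$
Validity at all levels forces $w_{r+1}\le w_r$, which proves (a).

*Step 3: the top pair.* Take $x_1=0$, and let $x_2,\ldots,x_K$ be the vertices of a regular simplex centered at zero. The limiting ratios $b_{1j}(k)$ equal $-1/(K-2)$, so they are negative for small $\epsilon$. By the argument of Step 1, given $Y_j-Y_1\ge c\,d_{1j}$, studies $j$ and $1$ have the largest and second largest estimates with probability tending to one. With $2\bar\Phi(c)=u$, this gives $K-1$ disjoint events on which $p_{\rm top}\le u$. Each has probability $u/2+o(u)$, and (c) follows. ∎

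### 8.4 Proof of Theorem 3

**LEMMA 1.** *Let $W$ have a density $f$ such that $f/\varphi$ is log-concave. If $\rho=\mathrm{pr}(W>0)\in(0,1/2]$, then $\mathrm{pr}(W\ge c)\le2\rho\,\bar\Phi(c)$ for all $c>0$.*

*Proof.* Choose $t\ge0$ with $\bar\Phi(t)=\rho$, and let $f_0(w)=\varphi(w+t)$. The densities $f$ and $f_0$ give the same mass to each side of zero, and $f/f_0$ is log-concave. Suppose that $f$ gave more mass than $f_0$ to $[c,\infty)$. Then $f/f_0$ would exceed one somewhere beyond $c$ and be below one somewhere in $(0,c)$. By log-concavity it would be below one on all of $(-\infty,0]$, a contradiction. So $\mathrm{pr}(W\ge c)\le\bar\Phi(c+t)$, and (3) applies. ∎

*Part (a) for $r=1$.* The bound is trivial for $c<1$, so let $c\ge1$ and put $\mu=(\log c)/c$. Call a pair *near* if $|\theta_i-\theta_j|\le\mu d_{ij}$, and *far* otherwise.

Apply Proposition 1 with $E_0$ the set of near pairs. By (3), their expected contribution to $N_1(c)$ is at most
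$$2K\bar\Phi(c-\mu)\le2Kc^{1+1/c^2}\bar\Phi(c)\le2.42\,K\varphi(c),\tag{9}$$
since $c^{1/c^2}\le e^{1/(2e)}<1.21$.

For far pairs, fix the upper study $j$. List the studies $i$ with $\theta_i-\theta_j>\mu d_{ij}$ as $i_1,i_2,\ldots$, in nondecreasing order of $d_{ij}$. Put
$$W_s=(Y_j-Y_{i_s})/d_{i_sj},\qquad C_s=\{W_1\le0,\ldots,W_{s-1}\le0\},\qquad \rho_s=\mathrm{pr}(W_s>0\mid C_s).$$
Each $W_s$ has variance one and mean below $-\mu$. Since $\Sigma$ is nonsingular, $\mathrm{pr}(C_s)>0$ and $\rho_s>0$.

At most one far pair $(j,i)$ is counted, because $i$ must rank immediately below $j$. If it is counted, the first positive $W_s$ has numerator at least $Y_j-Y_i$ and denominator at most $d_{ij}$, so it is at least $c$. The expected contribution of $j$ is therefore at most
$$\sum_s\mathrm{pr}(C_s,\ W_s\ge c).\tag{10}$$

First consider the indices with $\rho_s\le1/2$. The event $C_s$ is convex in $Y$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $w\mapsto\mathrm{pr}(C_s\mid W_s=w)$ is log-concave. Lemma 1 thus applies to $W_s$ given $C_s$. The events $C_s\cap\{W_s>0\}$ are disjoint, so these indices contribute at most
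$$2\bar\Phi(c)\sum_s\mathrm{pr}(C_s)\rho_s\le2\varphi(c).$$

Next consider the indices with $\rho_s>1/2$. By (3), each contributes at most $\bar\Phi(c+\mu)\le\varphi(c)/c^2$. The first $\lceil c^2\rceil$ of them therefore contribute at most $2\varphi(c)$. Every such index has $\mathrm{pr}(C_{s+1})\le\mathrm{pr}(C_s)/2$. The later ones thus correspond to disjoint subsets of an event of probability at most $2^{-c^2}\le e^{-c^2/2}$.

So (10) is at most $4\varphi(c)+e^{-c^2/2}$. Summing over $j$ and adding (9) gives
$$E\,N_1(c)\le K\{6.42\,\varphi(c)+e^{-c^2/2}\}\le4Ke^{-c^2/2}.$$

*Part (a) for $r\ge2$.* We use the sampling device of Clarkson and Shor (1989). Keep each study independently with probability $1/r$. A pair of lag at most $r$ is kept and becomes adjacent with probability at least $r^{-2}(1-1/r)^{r-1}\ge1/(er^2)$. Applying the bound for adjacent pairs to the retained studies gives
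$$E\,N_r(c)/(er^2)\le4(K/r)e^{-c^2/2}.$$
The result follows because $4e<11$.

*Part (b).* This is the conditioning argument of Hung and Fithian (2019) and Goldwasser et al. (2025). Fix $(j,i)$ with $\theta_j\le\theta_i$. Condition on the other estimates and on the precision-weighted mean of $Y_i$ and $Y_j$. These are independent of $Z=(Y_j-Y_i)/d_{ij}$, which is $N(-t,1)$ for some $t\ge0$.

The interval $(Y_i,Y_j)$ expands as $Z>0$ increases. Up to a null set, the event $\{Z>0,\ L_{\{i,j\}}\le r\}$ is therefore $\{0<Z<z^*\}$ for some $z^*\le\infty$. Given this event, the probability that $Z\ge c$ is at most $\bar\Phi(c+t)/\bar\Phi(t)\le2\bar\Phi(c)$. Sum over $(j,i)$, noting that at most $M_r$ of these events occur together. ∎

### 8.5 Proof of Proposition 2

*Part (a).* Give $\lfloor K/2\rfloor$ studies mean zero and the others mean $\Delta=(2-\epsilon)(2\log K)^{1/2}$. The extreme errors in each group are $\pm\{1+o_p(1)\}(2\log K)^{1/2}$. With probability tending to one, some study of mean zero therefore ranks above a study of mean $\Delta$. Some adjacent pair is then in this order as well. Its estimated difference is positive and its true difference is $-\Delta$. The half-width $\sqrt2\,c$ is less than $\Delta$, so its interval misses.

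*Part (b).* Let $Z_k$ be the standardized error of $Y_k$. By the Cauchy–Schwarz inequality, a miss at $\{i,j\}$ implies $Z_i^2+Z_j^2>c^2$, so $|Z_i|>a$ or $|Z_j|>a$. Each study belongs to at most two adjacent pairs. The expected number of misses is thus at most $4K\bar\Phi(a)$, which gives the upper bound.

For the lower bound, let $\Sigma=I$ and $\Delta>2a$. Draw the $\theta_k$ independently and uniformly from $\{\Delta,2\Delta,\ldots,m\Delta\}$. Write $\varphi_h(y)=\varphi(y-h\Delta)$ and $\pi_h=\varphi_h/\sum_l\varphi_l$, and let $F$ be the marginal distribution function of $Y_k$. Let $\kappa(u,v)$ be the conditional probability of a miss for two estimates located at $F^{-1}(u)$ and $F^{-1}(v)$. The supremum over $\theta$ is at least the average, so
$$\Lambda_K\ge K\iint_{0<u<v<1}(1-v+u)^{K-2}\kappa(u,v)\,du\,dv .$$

For two sufficiently close estimates, the interval misses exactly when their means differ. Hence $\kappa(u,v)\to1-\sum_h\pi_h\{F^{-1}(u)\}^2$ as $v\downarrow u$. Substituting $v=u+s/K$ and applying Fatou's lemma gives
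$$\liminf\Lambda_K\ge\frac1m\int\Big(\sum_h\varphi_h-\frac{\sum_h\varphi_h^2}{\sum_h\varphi_h}\Big)dy .$$

The integrand is nondecreasing in each $\varphi_h$, since its partial derivative is $1-2\pi_h+\sum_l\pi_l^2\ge0$. On $[h\Delta,(h+1)\Delta]$ we may therefore discard all terms except $h$ and $h+1$. This yields
$$\liminf\Lambda_K\ge\frac{2(m-1)}m\int_0^\Delta\frac{\varphi(y)\varphi(\Delta-y)}{\varphi(y)+\varphi(\Delta-y)}\,dy .$$
Let $m\to\infty$ and $\Delta\downarrow2a$, and substitute $y=a+u$. ∎
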